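# When the Norm Is Independent Noise, the Worst-Case Price of $L_2$-Normalization for $K$-Shot Prototype Classifiers Is $K^{3/2}$ up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature vectors are commonly $L_2$-normalized before they are passed to a prototype classifier. Hou and Sato explained this practice with a risk bound that grows with the variance of the norm. We study how far this explanation extends from the bound to the risk itself. We assume that the norm is independent of both the class and the direction, so that normalization discards only noise and never worsens their bound. Even so, for all large $K$ we construct a binary $K$-shot task, with dimension polynomial in $K$ and small risks, on which normalization multiplies the risk by $\Omega(K^{3/2}/\log^2K)$. The exponent is optimal. Under the same assumption, with ties counted as errors, normalization multiplies the risk by at most $O(K^{3/2})$ for every number of classes, every dimension, and every distribution of the norm. For one shot, the optimal factor is exactly $2$.

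## 1 Introduction

Few-shot learning asks for a classifier of new classes from $K$ labeled examples per class. A prototype classifier [1] averages the feature vectors of each class and assigns a query to the nearest average. With pre-trained features, it often becomes much more accurate when every feature vector is first divided by its norm [2, 3].

Hou and Sato [3] gave a two-part explanation. (1) Features trained with the cross-entropy loss are stretched in the radial direction. (2) The risk has an upper bound that contains the variance of the squared norm, and normalization sets this term to zero. However, a decrease in an upper bound does not imply a decrease in the risk.

No comparison of the two risks holds in general, because classes may differ only in their norms. We therefore take the explanation at its most favorable and assume that the norm is noise, independent of the class and the direction. It is natural to expect that removing this noise never hurts, or costs at most a constant factor. Both expectations are false.

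Under this assumption, and with ties counted as errors, we make three contributions.

1. For all large $K$, we construct a high-dimensional task on which normalization strictly improves the bound of [3] and yet multiplies a small risk by $\Omega(K^{3/2}/\log^2K)$.
2. We prove that the factor is always $O(K^{3/2})$, with no moment assumption and no dependence on the dimension or the number of classes.
3. We show that the optimal factor is $2$ for $K=1$, and that the factor is bounded for all $K$ if the norm has a symmetric distribution. We also give a two-dimensional task on which, as $K\to\infty$, normalization raises the risk from $1\%$ to about $46\%$.

## 2 Related Work

We review three lines of work.

**Normalization in few-shot learning.** Wang et al. [2] showed empirically that centering and normalization improve nearest-neighbor few-shot classifiers. Feng and Watanabe [4] compared normalizing the query with normalizing the prototype. The closest work is that of Hou and Sato [3], from which we take both the question and the view of the norm as a source of noise.

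**Risk bounds for prototype classifiers.** Cao et al. [5] bounded the risk for Gaussian classes with a common covariance. Galanti et al. [6] gave distribution-free bounds in terms of the within-class variance divided by the squared distance between class means. Luthra et al. [7] obtained an optimal leading constant for a directional version of this ratio. These results bound the risk of one representation by its moments. We instead compare the true risks of two representations. We know of no earlier upper or lower bound on this ratio.

**Probability of reaching the mean.** Our upper bound shows that a certain quadratic form is nonnegative with probability $\Omega(K^{-3/2})$. Linear questions of this type go back to Manickam and Miklós [8]. Lower bounds from second and fourth moments are classical; see Veraar [9], who also treats quadratic forms in random signs. Lemma 2 below is an elementary estimate of the type studied by Giné et al. [10]. The additional ingredient here is that positive norms and unit directions can replace all moment assumptions.

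## 3 Theoretical Analysis of $L_2$-Normalization in Terms of the Ratio of Risks

We begin with the setting and the prediction of the existing bound, and then state our upper and lower bounds.

### 3.1 Problem Setting

An $N$-way $K$-shot episode starts with random classes $c_1,\dots,c_N$. Their joint distribution is arbitrary. In [3] they are drawn independently from a distribution $\tau$. Given the classes, we independently draw a query $x\sim\mathcal D_{c_1}$ and support sets $S_l\sim\mathcal D_{c_l}^{\otimes K}$.

For a feature extractor $\phi$ with values in $\mathbb R^D\setminus\{0\}$, let $\overline{\phi(S_l)}$ be the average feature vector of $S_l$. The risk, with ties counted as errors, is

$$
\mathrm R(\phi)=\Pr\Big(\exists\, l\ne1:\ \|\phi(x)-\overline{\phi(S_1)}\|\ge\|\phi(x)-\overline{\phi(S_l)}\|\Big).
$$

We write $\psi=\phi/\|\phi\|$ for the normalized extractor. As in [3], the prototypes are not normalized again.

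**Assumption (independent norm).** For every class $c$ and $x\sim\mathcal D_c$, the norm $\|\phi(x)\|$ is independent of $\psi(x)$, and its distribution $F$ does not depend on $c$.

The *price of normalization* $C_K$ is the smallest number such that

$$
\mathrm R(\psi)\le C_K\,\mathrm R(\phi)
$$

for all $N$, all $D$, and all $K$-shot tasks satisfying the assumption.

### 3.2 What Does the Existing Bound Predict?

Let $\mu_c$ and $\Sigma_c$ be the mean and covariance of the features of class $c$. Let $\mu$ and $\Sigma$ be the mean and covariance of $\mu_c$ under $c\sim\tau$. For two independently drawn classes, the bound stated in [3, Theorem 1] is

$$
\mathrm B(\phi)=1-\frac{4\operatorname{Tr}(\Sigma)^2}{\frac4K\mathbb E_c\operatorname{Var}_x\|\phi(x)\|^2+\left(\frac4K+\frac2{K^2}\right)\operatorname{Var}_c\operatorname{Tr}\Sigma_c+\mathrm V_{\rm wit}+\mathbb E\|\mu_{c_1}-\mu_{c_2}\|^4},
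$$

where, with $M=\operatorname{Tr}\Sigma+\|\mu\|^2$,

$$
\mathrm V_{\rm wit}=\tfrac8K M\,\mathbb E_c\operatorname{Tr}\Sigma_c+4M^2+4\,\mathbb E\big[\operatorname{Tr}(\Sigma_{c_1})\|\mu_{c_1}-\mu_{c_2}\|^2\big].
$$

We use this expression only for comparison.

**Proposition 1.** *Suppose that the norm is independent, $F$ is nondegenerate with a finite fourth moment, and $\operatorname{Tr}\Sigma>0$. Then $\mathrm B(\psi)<\mathrm B(\phi)$.*

*Proof.* Since $\mathrm B$ is scale invariant, we may assume that $F$ has mean $1$ and variance $s^2>0$. Then $\phi$ and $\psi$ have the same class means, and

$$
\Sigma_c(\phi)=\Sigma_c(\psi)+s^2\,\mathbb E_{x\sim\mathcal D_c}[\psi(x)\psi(x)^\top].
$$

Normalization therefore lowers every $\operatorname{Tr}\Sigma_c$ by $s^2$. In the denominator, the first term becomes zero, the third decreases, and the other two are unchanged. The numerator is unchanged. ∎

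The proof shows that normalization shrinks every class covariance in the positive semidefinite order while fixing the means. Thus the variance ratios used in [5, 6, 7] also favor normalization.

### 3.3 Relating the Normalized Risk to the Unnormalized Risk

Our first theorem gives a guarantee on the risk itself.

**Theorem 1.** *There is an absolute constant $C$ such that every $N$-way $K$-shot task with an independent norm satisfies*

$$
\mathrm R(\psi)\le C K^{3/2}\,\mathrm R(\phi).
$$

Our second theorem shows that the exponent cannot be lowered.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for all sufficiently large $K$, some binary $K$-shot task with an independent norm satisfies $\mathrm R(\psi)>0$ and*

$$
\mathrm R(\psi)\ge c_0\,\frac{K^{3/2}}{\log^2K}\,\mathrm R(\phi),\qquad\text{although}\qquad \mathrm B(\psi)<\mathrm B(\phi).
$$

*The two classes are drawn independently from a finitely supported $\tau$. The features are nonnegative, and their dimension is polynomial in $K$. The norm takes only the values $1$ and $1+\varepsilon$, where $\varepsilon>0$ can be arbitrarily small.*

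**Remark.** The construction makes the normalized classifier lose a near tie. One would expect the noise in the squared norms of the support vectors to decide such a case like a fair coin. However, $r^2$ is an affine function of $r$ when $r$ takes two values, so this noise can be canceled by linear terms. We give the larger norm probability $p\asymp(\log K)/K$ and place about $\sqrt K$ competing support vectors in one direction. The unnormalized classifier then errs essentially only if the query and one of these vectors both have the larger norm. This has probability about $p^2\sqrt K$.

The two theorems have the following consequences.

1. The price satisfies $c_0K^{3/2}/\log^2K\le C_K\le CK^{3/2}$ for large $K$.
2. Assuming nonnegative features, as produced by a ReLU layer, or a small variance of the norm does not improve the exponent.

The proofs are in Appendices A.2 and A.3.

### 3.4 Cases with a Constant Price

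A large price requires both many shots and an asymmetric distribution of the norm.

**Proposition 2.** *Suppose that the norm is independent.*

1. *If $K=1$, then $\mathrm R(\psi)\le2\,\mathrm R(\phi)$. The constant is optimal already for $N=D=2$, so $C_1=2$.*
2. *If $F$ is symmetric about its mean, then $\mathrm R(\psi)\le648\,\mathrm R(\phi)$ for all $N$ and $K$.*

The proof is in Appendix A.4.

## 4 An Example in the Plane

Both risks in Theorem 2 are small. We now show that normalization can also turn a nearly perfect classifier into one that is close to chance.

**Setup.** Fix $0<\eta\le1/10$. There are two classes, and each is equally likely to supply the query. Every direction has the form $(z,\pm\sqrt{1-z^2})$ with a fair independent sign.

- In class 1, $z=1$ with probability $4\eta/(1-\eta)$, and $z=\frac45+\frac\eta5$ otherwise. The mean of $z$ is $\frac45+\eta$.
- In class 2, $z=\frac45$.
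- The independent norm $r$ is $\frac12$ with probability $\eta$, and $1$ otherwise.

Rotating the plane by $45^\circ$ makes all features nonnegative.

**Result.** As $K\to\infty$, the prototypes converge to the class means. The limiting normalized classifier chooses class 1 exactly when $z>\frac45+\frac\eta2$. It misclassifies precisely the class 1 queries with $z\ne1$.

The limiting unnormalized classifier chooses class 1 exactly when

$$
rz>\Big(1-\frac\eta2\Big)\Big(\frac45+\frac\eta2\Big)=\frac45+\frac\eta{10}-\frac{\eta^2}4 .
$$

This threshold lies strictly between $\frac45$ and $\frac45+\frac\eta5$. Hence the only errors are the class 1 queries with $r=\frac12$. No query lies on either limiting boundary, so

$$
\mathrm R(\phi)\to\frac\eta2,\qquad \mathrm R(\psi)\to\frac{1-5\eta}{2(1-\eta)}.
$$

For $\eta=1/50$, the limits are $1\%$ and about $45.9\%$. As $\eta\to0$, they approach $0$ and $1/2$.

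## 5 Conclusion

We compared the risks of a prototype classifier before and after $L_2$-normalization when the norm is independent noise. The variance statistics always favor normalization in this setting. The best guarantee on the risk is nevertheless a factor of $2$ for one shot and $K^{3/2+o(1)}$ for $K$ shots.

Our bounds on $C_K$ differ by a factor of order $\log^2K$, which we have not removed. The constants are not optimized, and Theorem 2 concerns large $K$, so it does not give the price at values such as $K=5$. The examples are worst cases and are consistent with the gains measured in [2, 3].

**Broader impact.** This work is theoretical. It suggests validating a feature transformation by its held-out risk, since variance statistics can point in the wrong direction.

## A Appendix

We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$.

### A.1 Reduction to a Quadratic Form

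Consider the query, its own support set, and one competing support set. Index their $n=2K+1$ points by $\{0\}\cup I\cup J$, in that order. Let $u_i$ be their directions and $r_i$ their norms. Define

$$
Q(r)=\Big\|\sum_{i\in I}r_iu_i-Kr_0u_0\Big\|^2-\Big\|\sum_{j\in J}r_ju_j-Kr_0u_0\Big\|^2=\sum_{i,j}a_{ij}r_ir_j .
$$

This competitor causes an error for $\phi$ exactly when $Q(r)\ge0$. It causes an error for $\psi$ exactly when $Q(\mathbf 1)\ge0$.

The symmetric matrix $a$ has entries

$$
\begin{aligned}
a_{ij}&=\langle u_i,u_j\rangle,& a_{0i}&=-K\langle u_0,u_i\rangle&&(i,j\in I),\\
a_{ij}&=-\langle u_i,u_j\rangle,& a_{0i}&=K\langle u_0,u_i\rangle&&(i,j\in J),
\end{aligned}
$$

and its other entries are zero. Thus $\operatorname{Tr}a=0$ and $1\le\max_{i,j}|a_{ij}|\le K$. We write $e_i=\sum_ja_{ij}$ for the row sums, and set $U_I=\sum_{i\in I}u_i$ and $U_J=\sum_{j\in J}u_j$.

**Lemma 1.** *Let the $r_i$ be i.i.d. with distribution $F$. Suppose that $\Pr(Q(r)\ge0)\ge q>0$ for every choice of unit vectors with $Q(\mathbf1)\ge0$. Then $\mathrm R(\psi)\le\mathrm R(\phi)/q$ for every $K$-shot task with an independent norm distributed as $F$.*

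*Proof.* Condition on the classes and all directions. The norms remain i.i.d. If $\psi$ errs, choose the first competitor with $Q(\mathbf1)\ge0$. It causes an error for $\phi$ with conditional probability at least $q$. ∎

We also use two standard facts. If $W$ is bounded, centered, and not almost surely zero, then

$$
\Pr(W>0)\ge\frac{(\mathbb E|W|)^2}{4\,\mathbb EW^2},\qquad(\mathbb EW^2)^3\le(\mathbb E|W|)^2\,\mathbb EW^4. \tag{1}
$$

The first follows from the Cauchy–Schwarz inequality and $\mathbb E[W\mathbf 1_{W>0}]=\mathbb E|W|/2$. The second is Hölder's inequality.

### A.2 Derivation Details of Theorem 1

Fix unit vectors with $Q(\mathbf1)\ge0$. By Lemma 1, it suffices to show that $\Pr(Q(r)\ge0)\gtrsim K^{-3/2}$. We start with a fourth-moment estimate.

**Lemma 2.** *Let $(\xi_i,g_i)$ be independent pairs of centered random variables with $|\xi_i|\le h$, $|g_i|\le d$, and $\mathbb Eg_i^2=\sigma^2$. Let $(w_{ij})$ be symmetric with zero diagonal. Suppose that $d^2|w_{ij}|\le h$ and $d^2\sigma^2\sum_kw_{ik}^2\le\rho$ for all $i,j$. Then $W=\sum_i\xi_i+\sum_{i<j}w_{ij}g_ig_j$ and $v=\mathbb EW^2$ satisfy*

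$$
\mathbb EW^4\lesssim v\,(v+\rho+h^2).
$$

*Proof.* The two sums in $W$ are orthogonal. Hence $\sum_i\mathbb E\xi_i^2\le v$ and $\sigma^4\sum_{i,j}w_{ij}^2\le2v$. The first sum has fourth moment at most $3v^2+h^2v$.

Expand the fourth power of the second sum. Each term corresponds to a multigraph with four edges, and has mean zero if some vertex has degree one. We bound the remaining terms using $|\mathbb Eg_i^3|\le d\sigma^2$, $\mathbb Eg_i^4\le d^2\sigma^2$, and the Cauchy–Schwarz inequality.

| Multigraph | Total contribution, up to an absolute factor |
|---|---|
| One quadruple edge | $d^4\sigma^4\sum_{i,j} w_{ij}^4\le2h^2v$ |
| Two double edges sharing a vertex | $d^2\sigma^6\sum_i(\sum_jw_{ij}^2)^2\le2\rho v$ |
| A triangle with one double edge | $d^2\sigma^6\sum_{i,j}w_{ij}^2\sum_k\lvert w_{ik}w_{jk}\rvert\le2\rho v$ |
| Two disjoint double edges, or a four-cycle | $\sigma^8(\sum_{i,j} w_{ij}^2)^2\le4v^2$ |

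The inequality $(x+y)^4\le8(x^4+y^4)$ completes the proof. ∎

**Conditioning on four extreme values.** Since $F$ is arbitrary, we first pass to a bounded distribution. Draw $3n$ independent uniform variables on $(0,1)$. Attach a fixed set of $n$ of them to our coordinates, and obtain $r_i$ by applying the quantile function $F^{-1}$. Condition on the two smallest and the two largest of the $3n$ uniform values, but not on their locations. All probabilities below are conditional, and the bounds will be uniform in the conditioning.

Call the images $T_1,\dots,T_4$ of these four values *marked*. They occupy four distinct uniformly random locations among the $3n$. The *placement* $\pi$ records which marked values occupy which of our $n$ coordinates.

Given $\pi$, the other coordinates, which we call *free*, are i.i.d. with a bounded positive distribution that does not depend on $\pi$. Let $m$ and $\sigma^2$ be its mean and variance. Two marked values lie weakly above its support, and two lie weakly below.

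Set $g_i=r_i-m$ and $\delta_k=T_k-m$. Number the marked values so that $|\delta_1|\ge\dots\ge|\delta_4|$. Then

$$
|g_i|\le|\delta_2|\ \text{ for every free } i,\qquad \sigma\le|\delta_2|. \tag{2}
$$

The vector $r$ is still exchangeable. Since $\operatorname{Tr}a=0$, we have $\mathbb EQ(r)=Q(\mathbf1)\,\mathbb E[r_ir_j]\ge0$, where $i\ne j$. Define

$$
Z=Q(r)-\mathbb EQ(r),\qquad\lambda=\mathbb E|Z|,\qquad\beta=|\delta_1\delta_2|,\qquad b=\beta\max_{i,j}|a_{ij}|.
$$

If $\lambda=0$, then $Q(r)\ge0$ almost surely. We may therefore assume $\lambda>0$.

Using $\operatorname{Tr}a=0$ again, we expand

$$
Q(r)=m^2Q(\mathbf1)+\sum_if_i(g_i)+\sum_{i\ne j}a_{ij}g_ig_j,\qquad f_i(x)=2me_ix+a_{ii}(x^2-\sigma^2).
$$

For a free coordinate, both $g_i$ and $f_i(g_i)$ are centered. Hence $y_\pi=\mathbb E[Z\mid\pi]$ equals

$$
y_\pi=y_\varnothing+\sum_{i\text{ marked}}f_i(g_i)+\sum_{\substack{i,j\text{ marked}\\ i\ne j}}a_{ij}g_ig_j, \tag{3}
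$$

where $\varnothing$ is the empty placement.

Each specified placement with exactly $s\in\{0,1,2\}$ marked coordinates has probability

$$
\frac{2n(2n-1)\cdots(2n-3+s)}{3n(3n-1)(3n-2)(3n-3)}\gtrsim K^{-s}.
$$

Apply $\mathbb E|y_\pi|\le\lambda$ to the placements with $s=0$, then $s=1$, and then $s=2$. By (3) and the triangle inequality, we obtain in turn

$$
|y_\varnothing|\lesssim\lambda,\qquad\sum_i|f_i(\delta_k)|\lesssim K\lambda\quad(1\le k\le4),\qquad\beta\sum_{i\ne j}|a_{ij}|\lesssim K^2\lambda. \tag{4}
$$

Next we bound the second moment of $Z$.

**Lemma 3.** *With $H=K\lambda+b$, we have $\mathbb EZ^2\lesssim\lambda H$.*

*Proof.* Equations (3) and (4) give $|y_\pi|\lesssim H$ for every $\pi$. Thus $\mathbb Ey_\pi^2\lesssim\lambda H$.

Given $\pi$, the remainder $W_\pi=Z-y_\pi$ is

$$
W_\pi=\sum_{i\text{ free}}\xi_i+\sum_{\substack{i,j\text{ free}\\ i<j}}2a_{ij}g_ig_j,\qquad\xi_i=f_i(g_i)+2g_i\sum_{j\text{ marked}}a_{ij}g_j .
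$$

Let $v_\pi=\mathbb E[W_\pi^2\mid\pi]$ and $\lambda_\pi=\mathbb E[|W_\pi|\mid\pi]$. Then $\mathbb E\lambda_\pi\le2\lambda$, and it remains to show that $\mathbb Ev_\pi\lesssim\lambda H$.

For free $i$, equations (2) and (4) give

$$
|f_i(g_i)|\le2m|e_i\delta_2|+\delta_2^2\le|f_i(\delta_2)|+2\delta_2^2\lesssim H.
$$

Each $|a_{ij}g_ig_j|$ with $j$ marked is at most $b$, so $|\xi_i|\lesssim H$. Also $\delta_2^2|a_{ij}|\le H$.

Put $\rho=\delta_1^2\sigma^2\max_i\sum_{j\ne i}a_{ij}^2$, and let $i^*$ attain the maximum. Let $\pi^*$ be the placement whose only marked coordinate is $i^*$, with value $T_1$. Under $\pi^*$, we have $\xi_j-f_j(g_j)=2a_{i^*j}\delta_1g_j$. Summing the second moments over $j\neq i^*$ gives $4\rho\le2v_{\pi^*}+2v_\varnothing$. Therefore

$$
\rho\le v^*:=\max(v_\varnothing,v_{\pi^*}).
$$

Since at most four coordinates are marked, the formula for $\xi_i$ also gives $v_\pi\lesssim v_\varnothing+\rho\lesssim v^*$ for every $\pi$.

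Lemma 2, with $d=|\delta_2|$ and $w_{ij}=2a_{ij}$ for $i\ne j$, now yields $\mathbb E[W_\pi^4\mid\pi]\lesssim v_\pi(v^*+H^2)$. By (1),

$$
v_\pi\lesssim\lambda_\pi\big(\sqrt{v^*}+H\big)\qquad\text{for every }\pi. \tag{5}
$$

The placements $\varnothing$ and $\pi^*$ have probability $\gtrsim1/K$, so both satisfy $\lambda_\pi\lesssim K\lambda\le H$. Applying (5) to them gives $v^*\lesssim H(\sqrt{v^*}+H)$, and hence $v^*\lesssim H^2$. Thus (5) becomes $v_\pi\lesssim\lambda_\pi H$. Averaging over $\pi$ finishes the proof. ∎

The last lemma uses the geometry of the classifier and produces the exponent $3/2$.

**Lemma 4.** $b\lesssim K^{3/2}\lambda$.

*Proof.* We may assume $\beta>0$. Put $\Lambda=K\lambda/\beta$. We must show that $\max_{i,j}|a_{ij}|\lesssim\sqrt K\Lambda$. Since $|a_{ij}|\le K$, we may assume that $\Lambda/K$ is below a sufficiently small absolute constant. Equation (4) reads

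$$
\sum_i|f_i(\delta_1)|\lesssim\Lambda\beta,\qquad\sum_{i\ne j}|a_{ij}|\lesssim K\Lambda. \tag{6}
$$

Let $L=\max(m,T_1)$. Since $m$ and $T_1$ are positive, $|\delta_1|\le L$. We claim that

$$
|T_1^2-m^2-\sigma^2|\ge L|\delta_1|. \tag{7}
$$

If $T_1$ lies above the support of the free coordinates, positivity gives $m^2+\sigma^2\le mT_1$, which implies (7). If it lies below, then $m^2+\sigma^2-T_1^2\ge m(m-T_1)$, which again implies (7).

For $i\in I$, we have $a_{ii}=1$, and so

$$
f_i(\delta_1)=(T_1^2-m^2-\sigma^2)+2m\delta_1\sum_{j\ne i}a_{ij}.
$$

Summing over $i\in I$ and using (6) and (7), we get

$$
KL|\delta_1|\lesssim\Lambda\beta+m|\delta_1|K\Lambda .
$$

Because $\beta\le L|\delta_1|$ and $\Lambda/K$ is small, the first term on the right can be absorbed into the left side. Thus $L\lesssim m\Lambda$. Since $L\ge m$ and $L\ge|\delta_1|$,

$$
\Lambda\gtrsim1,\qquad|\delta_1|\lesssim m\Lambda. \tag{8}
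$$

For every $i$, equations (2), (6), and (8) give

$$
2m|e_i\delta_1|\le|f_i(\delta_1)|+\delta_1^2\lesssim\Lambda\delta_1^2.
$$

Hence $|e_i|\lesssim\Lambda|\delta_1|/m\lesssim\Lambda^2$.

For $i\in I$, we have $e_i=a_{0i}+\langle u_i,U_I\rangle$. For $i\in J$, we have $e_i=a_{0i}-\langle u_i,U_J\rangle$. Moreover,

$$
\max\big(\|U_I\|^2,\|U_J\|^2\big)\le K+\sum_{i\ne j}|a_{ij}|\lesssim K\Lambda.
$$

Combining these facts with $|a_{0i}|\le K$, we obtain

$$
|a_{0i}|\lesssim\sqrt{K\Lambda}+\min(\Lambda^2,K)\lesssim\sqrt K\Lambda .
$$

The last step uses $\Lambda\gtrsim1$ and $\min(\Lambda^2,K)\le\sqrt{\Lambda^2K}$. All entries outside row and column $0$ have absolute value at most $1\lesssim\Lambda$. ∎

By (1) and Lemmas 3 and 4,

$$
\Pr(Q(r)\ge0)\ge\Pr(Z>0)\ge\frac{\lambda^2}{4\,\mathbb EZ^2}\gtrsim\frac{\lambda}{K\lambda+b}\gtrsim K^{-3/2}.
$$

Averaging over the four extreme values and applying Lemma 1 proves Theorem 1. ∎

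### A.3 Derivation Details of Theorem 2

We first take $K$ large and then take $\varepsilon$ sufficiently small in terms of $K$. Apart from the notation of Section 3 and Appendix A.1, the symbols in this subsection are local.

**Parameters.** Set

$$
t=\lfloor\sqrt K\rfloor,\qquad\nu=10^5\log K,\qquad p=\frac\nu K,\qquad\theta=\frac{3\nu}{2K},\qquad B=\frac1{K-t-1}.
$$

Let $\gamma_2=2+\varepsilon/2$ and $\gamma_3=t+\varepsilon/2$. Define $\gamma_1$ and then $A$ by

$$
(K-t)\gamma_2+t\gamma_3-K\gamma_1=\frac{\varepsilon K\theta}2+\varepsilon^3,\qquad1+(K-1)A-\gamma_1=-\frac{\varepsilon(1+\theta)}2. \tag{9}
$$

At $\varepsilon=0$, as $K\to\infty$,

$$
\gamma_1=3+o(1),\qquad KA=2+o(1),\qquad KB=1+o(1). \tag{10}
$$

**The task.** Let $L=K^{16}$. There is a special class $*$ with $\tau(*)=K^{-7}$. The classes $1,\dots,L$ share the remaining probability equally. Below, the vectors $\mathbf w,\mathbf s_c,\mathbf s'_c,\mathbf z_{c,k}$ are distinct standard basis vectors, and $k$ is uniform on $\{1,\dots,L\}$.

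- In class $*$, the direction is $\mathbf w$ with probability $t/K$. Otherwise it is the *ordinary* vector $\sqrt B\,\mathbf s_*+\sqrt{1-B}\,\mathbf z_{*,k}$.
- In a class $c\ne*$, the direction is the *ordinary* vector $\sqrt A\,\mathbf s_c+\sqrt{1-A}\,\mathbf z_{c,k}$ with probability $1-K^{-4}$. Otherwise it is the *rare* vector

$$
\mathbf q_c=\frac{\gamma_1}{K\sqrt A}\,\mathbf s_c+\frac{\gamma_2}{K\sqrt B}\,\mathbf s_*+\frac{\gamma_3}K\,\mathbf w+\kappa\,\mathbf s'_c .
$$

The first three coefficients are $O(K^{-1/2})$, so we can choose $\kappa>0$ to make $\mathbf q_c$ a unit vector. Its inner products with an ordinary vector of class $c$, an ordinary vector of class $*$, and $\mathbf w$ are $\gamma_1/K$, $\gamma_2/K$, and $\gamma_3/K$, respectively.

The norms are $r_i=1+\varepsilon g_i$, where the $g_i$ are independent Bernoulli variables with mean $p$. The features are nonnegative and have dimension $O(L^2)$. The class means are distinct, so Proposition 1 gives $\mathrm B(\psi)<\mathrm B(\phi)$.

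**Step 1: exceptional episodes.** Call an episode *critical* if its query is rare and $c_2=*$. When class $*$ is present, let $T$ be the number of copies of $\mathbf w$ in its support set. Call an episode *exceptional* if one of the following events occurs.

| Event | Probability at most |
|---|---|
| $c_1=c_2$ | $K^{-14}+1/L$ |
| Two samples use the same $\mathbf z_{c,k}$ | $n^2/L$ |
| A support set contains at least five rare vectors | $2K^{-15}$ |
| Exactly one class is $*$, and $\lvert T-t\rvert>t/100$ | $2e^{-t/30000}$, by Chernoff's bound |
| The episode is critical and $S_1$ contains a rare vector | $K^{-7}\cdot K^{-4}\cdot K^{-3}$ |

The total probability is $O(K^{-14})$. Steps 2–4 concern only episodes that are not exceptional.

**Step 2: episodes that are not critical.** We have

$$
Q(\mathbf1)=\|U_I\|^2-\|U_J\|^2-2K\langle u_0,U_I\rangle+2K\langle u_0,U_J\rangle .
$$

Set $\varepsilon=0$. By (10), the sum of the support directions of a class $c\ne*$ has squared norm $(3+o(1))K$. For class $*$, the squared norm is

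$$
T^2+(K-T)+B(K-T)(K-T-1)\in[2.97K,\,3.03K].
$$

Thus $\|U_I\|^2-\|U_J\|^2\le K/10$.

Depending on the type of the query, $\langle u_0,U_I\rangle$ is at least $(K-4)A$, $(K-4)\gamma_1/K$, $(K-T)B$, or $T$. Each of these exceeds $1/2$.

Since the episode is not critical, the query is orthogonal to every competing support vector that is not rare. There are at most four rare ones, and each has inner product $O(K^{-1/2})$ with the query. Hence

$$
Q(\mathbf1)\le K/10-K+O(\sqrt K)<0 .
$$

**Step 3: critical episodes with $T\ne t$.** In a critical episode,

$$
\begin{aligned}
Q(\mathbf1)={}&K+AK(K-1)-2K\gamma_1\\
&-\big[T^2+(K-T)+B(K-T)(K-T-1)-2\gamma_2(K-T)-2\gamma_3T\big].
\end{aligned}
$$

Set $\varepsilon=0$ and $T=t+j$. Using (9) and the definition of $B$, this simplifies to

$$
Q(\mathbf1)=-(1+B)j^2-(1-B)j.
$$

This is at most $-2B<0$ for every integer $j\ne0$.

For fixed $K$, there are finitely many episodes. Their probabilities do not depend on $\varepsilon$, and all feature vectors are continuous in $\varepsilon$. Therefore, for small $\varepsilon>0$, both $\phi$ and $\psi$ are correct on all episodes of Steps 2 and 3.

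**Step 4: critical episodes with $T=t$.** Call this event $E$. The variable $T$ is binomial with mean and mode $t$ and variance at most $t$. Chebyshev's inequality therefore gives $\Pr(T=t)\gtrsim t^{-1/2}$. A critical episode with $T=t$ is exceptional with conditional probability $o(1)$, so

$$
\Pr(E)\gtrsim K^{-7}\cdot K^{-4}\cdot K^{-1/4}. \tag{11}
$$

On $E$, our choice of parameters gives the row sums

$$
e_0=\frac{\varepsilon K\theta}2+\varepsilon^3,\qquad e_i=-\frac{\varepsilon(1+\theta)}2\quad(i\in I),\qquad e_j=\frac\varepsilon2\quad(j\in J).
$$

Thus $Q(\mathbf1)=\sum_ie_i=\varepsilon^3>0$. The normalized classifier makes a strict error on $E$, and $\mathrm R(\psi)\ge\Pr(E)$.

For the unnormalized classifier, let $X_1$, $X_2$, and $X_3$ be the sums of the $g_i$ over $I$, over the ordinary vectors in $J$, and over the copies of $\mathbf w$, respectively. We have

$$
Q(\mathbf1+\varepsilon g)=Q(\mathbf1)+2\varepsilon\sum_ie_ig_i+\varepsilon^2Q(g),
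$$

where

$$
Q(g)=X_1+AX_1(X_1-1)-X_2-BX_2(X_2-1)-X_3^2-2g_0(\gamma_1X_1-\gamma_2X_2-\gamma_3X_3).
$$

As $\varepsilon\to0$, it follows that $\varepsilon^{-2}Q(r)\to\Phi_0+g_0\Phi_1$, where

$$
\begin{aligned}
\Phi_0&=AX_1(X_1-1)-\theta X_1-BX_2(X_2-1)-X_3(X_3-1),\\
\Phi_1&=K\theta-2\gamma_1X_1+4X_2+2tX_3,
\end{aligned}
$$

with the parameters evaluated at $\varepsilon=0$.

The variables $X_1$ and $X_2$ are binomial with means $\nu$ and $(1-o(1))\nu$. By Chernoff's bound, both lie in $[0.98\nu,1.02\nu]$ except with probability $O(K^{-3})$. In this range, (10) gives

$$
K\Phi_0\le\big(2\cdot1.02^2-1.5\cdot0.98-0.98^2+o(1)\big)\nu^2<0 .
$$

If also $X_3=0$, then

$$
\Phi_1\le\big(1.5-6\cdot0.98+4\cdot1.02+o(1)\big)\nu<0 .
$$

There are finitely many values of $g$. Hence, for small $\varepsilon$, an error in this range requires both $g_0=1$ and $X_3\ge1$. This has probability at most $p^2t\le\nu^2K^{-3/2}$.

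Combining the four steps with (11), we obtain for large $K$

$$
\mathrm R(\phi)\le\Pr(E)\big(\nu^2K^{-3/2}+O(K^{-3})\big)+O(K^{-14})\le2\nu^2K^{-3/2}\Pr(E).
$$

Since $\Pr(E)\le\mathrm R(\psi)$ and $\nu=10^5\log K$, Theorem 2 follows. ∎

### A.4 Derivation Details of Proposition 2

**One shot.** Let $I=\{1\}$ and $J=\{2\}$. Direct expansion gives

$$
Q(r_0,r_1,r_2)+Q(r_0,r_2,r_1)=r_0(r_1+r_2)\,Q(\mathbf1).
$$

If $Q(\mathbf1)\ge0$, at least one term on the left is nonnegative. The two terms have the same distribution, so Lemma 1 applies with $q=1/2$.

For optimality, take two classes in the plane, each equally likely to supply the query. In class 1, the direction has angle $0$ or $\pi/4+\zeta$ with equal probability. In class 2, it has angle $\pi/2$. Let the norm be uniform on $[1,1.01]$.

For small $\zeta>0$, either classifier can err only when the query has angle $\pi/4+\zeta$ and its own support vector has angle $0$. This event has probability $1/8$, and $\psi$ always errs on it. On this event, as $\zeta\to0$,

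$$
Q(r)\to(r_1-r_2)(r_1+r_2-\sqrt2\,r_0).
$$

The limit is almost surely nonzero and is positive with probability $1/2$. Thus $\mathrm R(\psi)=1/8$ and $\mathrm R(\phi)\to1/16$.

**Symmetric norm.** Write $r_i=m+s_id_i$, where $m$ is the mean of $F$, the $d_i\ge0$ are i.i.d., and the $s_i$ are independent fair signs, independent of the $d_i$. Given the $d_i$,

$$
Q(r)=m^2Q(\mathbf1)+\Big(\sum_{i\in I}d_i^2-\sum_{j\in J}d_j^2\Big)+W(s),
$$

where $W$ is a centered multilinear polynomial of degree at most two.

Bonami's lemma [11, Chapter 9] states that a polynomial of degree at most $k$ in independent fair signs satisfies $\mathbb EW^4\le9^k(\mathbb EW^2)^2$. Together with (1), it gives $\Pr(W\ge0\mid d)\ge1/324$. This bound is trivial if $W=0$.

The term in parentheses is symmetric about zero, so it is nonnegative with probability at least $1/2$. Lemma 1 therefore applies with $q=1/648$. ∎
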